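# The RED-New Convergence Theorem: Counterexamples and a Short Proof of a Corrected Version

Claude

*Autonomous unpublished manuscript*

## Abstract

RED-New is a distributed Newton method whose server averages only the packets that reach it. Its main theorem (Wen, Liu, and Xu 2024) asserts a linear-quadratic error bound. We show that the theorem is false as printed, already for one-dimensional quadratics, so it has no proof at full strength. We then give a short proof of a corrected one-iteration bound for Lipschitz Hessians, independent leverage-score sketches and independent packet losses, at the original sample size and confidence level. The correction accounts for disagreement among local gradients, inversion bias, and coupling of packets through the Hessian. Under three explicit conditions that keep these effects small, we recover the printed inequality with its printed constants whenever those constants are meaningful. None of the three conditions can be dropped. The only outside matrix result in the proof is the Golden–Thompson inequality.

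## Introduction

Consider $m$ clients and a server solving

$$\min_{w\in\mathbb R^d} f(w):=\frac1m\sum_{i=1}^m f_i(w)$$

when each uplink packet is lost with probability $p$. Wen, Liu, and Xu (2024), henceforth WLX, introduced RED-New for this task. Let $w^*$ be the minimizer, $\Delta_t=w_t-w^*$, $H=\nabla^2f(w_t)$, and let $\sigma$ be the least eigenvalue of $H$. Suppose that the Hessian is $L$-Lipschitz and that the local sample size satisfies

$$l\ge \frac{3d\log(dm/\delta)}{\epsilon^2},\qquad \epsilon,\delta\in(0,1). \tag{1}$$

Theorem 2 of WLX asserts that, with probability at least $1-\delta$,

$$\|\Delta_{t+1}\|_H\le\max\{\rho_1\|\Delta_t\|_H,\ \rho_2\|\Delta_t\|_H^2\},\qquad \rho_1=\frac{2\beta}{\sqrt{1-\beta^2}},\quad \rho_2=\frac{2L}{\sigma^{3/2}}, \tag{2}$$

where

$$\beta=\frac{\epsilon}{\sqrt m(1+\epsilon)}+\frac{C}{\delta(1-\epsilon)}+\frac{C}{\delta^2(1-\epsilon)(1-\gamma)},\qquad C=2p+\frac{\gamma}{1-\gamma},\qquad \gamma=\sqrt{\frac{2\log(1/\delta)}{m(1-p)}}.$$

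For quadratic $f$, their Theorem 1 asserts

$$\|\Delta_{t+1}\|_H\le\beta\|\Delta_t\|_H. \tag{3}$$

These constants are meaningful when $\gamma<1$ and $\beta<1$. Even then, three obstacles stand in the way of a proof.

- **Gradient disagreement.** The local gradients need not vanish at $w^*$, so a lost packet can move the iterate away from the solution.
- **Inversion bias.** Averaging inverse Hessian estimates leaves an error that does not decay like $1/\sqrt m$.
- **Packet coupling.** Different blocks are averaged over different clients, and the $H$-norm can magnify the mismatch without bound.

Each obstacle alone makes (2) and (3) false. The question therefore becomes: *which bound does RED-New satisfy, and how simply can it be proved?* Our contributions are as follows.

- We prove a corrected one-iteration bound in the sketching model of WLX, under (1) and with confidence $1-\delta$ (Theorem 1). It needs no assumption on the similarity of the local gradients.
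- We deduce (2) and (3), with unchanged constants, under one additional condition for each obstacle (Theorem 2).
- We show that deleting any one of these conditions makes the conclusion false (Proposition 1).

The next two sections review earlier work and fix the algorithm. The proofs and the counterexamples follow.

## Related Work

### Distributed Second-order Methods

Without losses, RED-New is the GIANT method of Wang et al. (2018). Their rate $\epsilon/\sqrt m+\epsilon^2$ contains a bias term that has no counterpart in $\beta$. Dereziński and Mahoney (2019) studied this inversion bias. Dereziński et al. (2021) proved a lower bound of order $d/l$ for approximate leverage-score sampling through inverse binomial moments, and our second counterexample uses the same mechanism. Niu et al. (2025) describe the bias much more finely than we need.

The proceedings version of WLX contains no proofs, and we know of no other proof of (2). The nearest argument for comparison is that of GIANT; see also Li, Wang, and Zhang (2019), where the factor $\beta/\sqrt{1-\beta^2}$ appears. It establishes two-sided spectral bounds for each client and for the pooled sample. It then bounds the suboptimality of the step in a quadratic model and solves an inequality for the new error.

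Our proof uses one lower-tail estimate and a second-moment computation. It needs no upper spectral bound, no pooled concentration, no quadratic model, and no tail bound for the number of packets received.

The ingredients are standard. Expanding the inverse to second order underlies GIANT, and estimating its moments on a good event follows Dereziński et al. (2021). The tail estimate uses the method of Ahlswede and Winter (2002). Comparison with the exact Newton step is the usual inexact-Newton argument (Dembo, Eisenstat, and Steihaug 1982).

### Learning over Unreliable Networks

Weintraub, Banner, and Orda (2025) also normalize by the number of received packets and observe that the result is unbiased. Our variance calculation is the classical one for sampling without replacement (Cochran 1977), with a random sample size. For a different channel, over-the-air aggregation, Yang et al. (2022) obtain a linear-quadratic bound with an additive error. Theorem 1 has the same shape.

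## Algorithm Description

### Problem Description

Vectors are cut into $s$ blocks, one per packet. Uplink packets are lost independently with probability $p\in[0,1)$, and the downlink is reliable. This follows the text of WLX; their displayed equation (4) interchanges $p$ and $1-p$.

Suppose the clients send $x_1,\dots,x_m$, and let $R_j$ be the set of clients whose $j$-th block arrives. The scaling rule of WLX gives

$$\mathcal A(x_1,\dots,x_m)_{[j]}=\frac1{|R_j|}\sum_{i\in R_j}(x_i)_{[j]}.$$

This is undefined when $R_j$ is empty. In that case we let the server request the block again, so each $R_j$ is conditioned to be nonempty. Any other convention changes an iteration only on an event of probability at most $2sp^m$.

### RED-New Algorithm

Client $i$ holds $g_i=\nabla f_i(w_t)$ and a local Hessian $H_i$. One iteration computes

$$\tilde g=\mathcal A(g_1,\dots,g_m),\qquad \tilde\mu=\mathcal A'(H_1^{-1}\tilde g,\dots,H_m^{-1}\tilde g),\qquad w_{t+1}=w_t-\tilde\mu,$$

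where $\mathcal A'$ is an independent copy of $\mathcal A$.

## Convergence Analysis

We fix $w_t$, and all probabilities are conditional on it. Write $\|x\|_W=\sqrt{x^TWx}$, and let $D(W)$ be the block-diagonal part of $W$ for the partition into packets. Put $g=\nabla f(w_t)$ and

$$\lambda=\|g\|_{H^{-1}},\qquad \zeta^2=\frac1m\sum_i\|g_i-g\|^2_{D(H^{-1})},\qquad r=\frac dl,\qquad \tau=\frac{4p}{(1-p)m}.$$

Let $\chi$ be the least number with $D(H)\preceq\chi H$. It is at most the condition number of $H$, and it equals $1$ when $H$ is block diagonal. The quantities $\zeta$, $r$ and $\chi$ measure the three obstacles.

**Assumption 1.** *The Hessian of $f$ is $L$-Lipschitz in spectral norm, $\nabla f(w^*)=0$, and $H\succ0$.*

**Assumption 2.** *Each $H_i$ is the average of $l$ copies of a random symmetric matrix $M$ with $\mathbb EM=H$ and $0\preceq M\preceq dH$. All $ml$ copies are independent of each other and of the packet losses.*

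*Remark 1.* This includes the model of WLX (their Assumption 2 and Remark 3), in which $H=Q^TQ+B$ with $B\succeq0$ and the rows $q_k$ of $Q$ are sampled by leverage scores. Let $\ell_k=q_k^T(Q^TQ)^+q_k$. Draw $k$ with probability $\pi_k=\ell_k/\operatorname{rank}Q$ and set $M=q_kq_k^T/\pi_k+B$, keeping $B$ exactly. Then $\mathbb EM=H$. Cauchy–Schwarz gives $q_kq_k^T\preceq\ell_kQ^TQ$, so $M\preceq dH$.

The first lemma handles both transmissions.

**Lemma 1.** *For fixed $x_1,\dots,x_m$ with mean $\bar x$ and any $W\succeq0$,*

$$\mathbb E\,\mathcal A(x)=\bar x,\qquad \mathbb E\|\mathcal A(x)-\bar x\|_W^2\le\frac\tau m\sum_i\|x_i-\bar x\|^2_{D(W)}.$$

*Proof.* The case $m=1$ is trivial, so let $m\ge2$. For block $j$, put $K=|R_j|$ and $\omega_i=\mathbf 1\{i\in R_j\}/K$. The weights are exchangeable and sum to one, so $\mathbb E\omega_i=1/m$. The errors in different blocks are thus centered and independent, and only the diagonal blocks $W_{jj}$ contribute.

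The vectors $u_i=(x_i-\bar x)_{[j]}$ sum to zero. Hence

$$\mathbb E\Big\|\sum_i\omega_iu_i\Big\|^2_{W_{jj}}=\mathbb E[\omega_1^2-\omega_1\omega_2]\sum_i\|u_i\|^2_{W_{jj}}.$$

Moreover,

$$\mathbb E[\omega_1^2-\omega_1\omega_2]=\mathbb E\,\frac{\mathbf 1\{1\in R_j,\ 2\notin R_j\}}{K^2}=\frac1{m(m-1)}\,\mathbb E\,\frac{m-K}{K}.$$

For $k\ge1$, the binomial law satisfies $(m-k)\Pr(K=k)=\frac p{1-p}(k+1)\Pr(K=k+1)$. Since $(k+1)/k\le2$, we get $\mathbb E[(m-K)/K]\le 2p/(1-p)$. Use $m-1\ge m/2$ and sum over $j$. ∎

For the local Hessians, we clip the inverse so that its moments are immediate. Define

$$X_i=I-H^{-1/2}H_iH^{-1/2},\qquad Z_i=\varphi(X_i),\qquad \varphi(x)=\frac{x}{1-\min\{x,\epsilon\}},$$

where $\varphi$ acts on eigenvalues.

**Lemma 2.** *Under Assumption 2,*

$$\|\mathbb EZ_i\|_2\le\frac r{1-\epsilon},\qquad \mathbb EZ_i^2\preceq\frac{r}{(1-\epsilon)^2}I.$$

*If (1) holds, then with probability at least $1-3\delta/4$ every $H_i$ is invertible and $Z_i=H^{1/2}H_i^{-1}H^{1/2}-I$.*

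*Proof.* The matrix $Y=H^{-1/2}MH^{-1/2}$ has mean $I$ and satisfies $0\preceq Y\preceq dI$, so $\mathbb EY^2\preceq dI$. Therefore $\mathbb EX_i=0$ and $\mathbb EX_i^2=(\mathbb EY^2-I)/l\preceq rI$. Both moment bounds follow from the scalar inequalities

$$0\le\varphi(x)-x\le\frac{x^2}{1-\epsilon},\qquad |\varphi(x)|\le\frac{|x|}{1-\epsilon}. \tag{4}$$

The last claim holds whenever $X_i\preceq\epsilon I$ for all $i$, because then $Z_i=(I-X_i)^{-1}-I$. If $d=1$, Assumption 2 forces $M=H$, and this event is certain. Let $d\ge2$.

Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$, we have $\mathbb Ee^{\theta(I-Y)}\preceq e^{d\theta^2/2}I$ for $\theta\ge0$. The Golden–Thompson inequality states that $\operatorname{tr}e^{U+V}\le\operatorname{tr}(e^Ue^V)$ for symmetric $U,V$ (Golden 1965; Thompson 1965). Applying it to the $l$ independent summands of $lX_i$, one at a time, gives $\mathbb E\operatorname{tr}e^{\theta lX_i}\le d\,e^{ld\theta^2/2}$. Markov's inequality with $\theta=\epsilon/d$, a union bound and (1) now yield

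$$\Pr\Big(\max_i\lambda_{\max}(X_i)>\epsilon\Big)\le md\,e^{-l\epsilon^2/(2d)}\le\frac{\delta^{3/2}}{\sqrt{dm}}\le\frac{3\delta}4.\qquad ∎$$

We can now prove the corrected theorem.

**Theorem 1.** *Suppose that Assumptions 1 and 2 and the bound (1) hold, and put*

$$a=\frac{\sqrt{r^2+r/m+\tau\chi r}}{1-\epsilon},\qquad \alpha=\frac{2a}{\sqrt\delta}.$$

*With probability at least $1-\delta$, the iteration is well defined and satisfies*

$$\|\tilde\mu-H^{-1}g\|_H\le\frac2{\sqrt\delta}\Big(a\lambda+(1+a)\sqrt\tau\,\zeta\Big) \tag{5}$$

*and*

$$\|\Delta_{t+1}\|_H\le\alpha\|\Delta_t\|_H+\frac{(1+\alpha)L}{2\sigma^{3/2}}\|\Delta_t\|_H^2+\frac{2(1+a)}{\sqrt\delta}\sqrt\tau\,\zeta. \tag{6}$$

*Proof.* Let $n=H^{-1}g$ and $v=H^{-1}\tilde g$, so that $\|n\|_H=\lambda$. Define

$$e_i=H^{-1/2}Z_iH^{1/2}v,\qquad \xi=(v-n)+\mathcal A'(e_1,\dots,e_m).$$

On the event of Lemma 2 we have $H_i^{-1}\tilde g=v+e_i$. The weights in each block sum to one, so $\tilde\mu-n=\xi$ on that event. We bound the unconditional second moment of $\xi$.

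Lemma 1 with $W=H^{-1}$ gives $\mathbb E\|v-n\|_H^2\le\tau\zeta^2$. Next condition on $v$, which makes the $e_i$ independent and identically distributed. Lemma 1 with $W=H$, followed by Lemma 2, gives

$$\mathbb E\|\mathcal A'(e)\|_H^2\le\mathbb E\|\bar e\|_H^2+\tau\chi\,\mathbb E\|e_1\|_H^2\le\|\mathbb Ee_1\|_H^2+\Big(\frac1m+\tau\chi\Big)\mathbb E\|e_1\|_H^2\le a^2\|v\|_H^2.$$

Remove the conditioning and apply the triangle inequality in $L^2$:

$$\big(\mathbb E\|\xi\|_H^2\big)^{1/2}\le\sqrt\tau\,\zeta+a\big(\lambda+\sqrt\tau\,\zeta\big).$$

By Markov's inequality, $\|\xi\|_H$ exceeds $2/\sqrt\delta$ times this bound with probability at most $\delta/4$. Together with Lemma 2, this proves (5).

Finally,

$$g-H\Delta_t=\int_0^1\big(\nabla^2f(w^*+u\Delta_t)-H\big)\Delta_t\,du$$

has Euclidean norm at most $\frac L2\|\Delta_t\|_2^2$. Thus $\|n-\Delta_t\|_H\le q$, where $q=\frac{L}{2\sigma^{3/2}}\|\Delta_t\|_H^2$. It follows that

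$$\lambda\le\|\Delta_t\|_H+q,\qquad \|\Delta_{t+1}\|_H\le q+\|\tilde\mu-n\|_H. \tag{7}$$

Substituting (5) gives (6). ∎

*Remark 2.* The proof also covers local Hessians that are fixed rather than freshly sampled. Replace Assumption 2 and (1) by the deterministic hypotheses $\|X_i\|_2\le\epsilon$ for all $i$ and $\|\frac1m\sum_iX_i\|_2\le\epsilon/\sqrt m$. Then (4) gives $\|Z_i\|_2\le\epsilon/(1-\epsilon)$ and $\|\frac1m\sum_iZ_i\|_2\le\epsilon/\sqrt m+\epsilon^2/(1-\epsilon)$. So Theorem 1 holds with

$$a^2=\Big(\frac\epsilon{\sqrt m}+\frac{\epsilon^2}{1-\epsilon}\Big)^2+\frac{\tau\chi\epsilon^2}{(1-\epsilon)^2}.$$

The printed inequalities follow once each omitted effect is small compared with the constant $C$ of WLX.

**Theorem 2.** *In the setting of Theorem 1, suppose that $\gamma<1$, $\beta<1$, and*

$$\text{(a)}\ \ \tau\zeta^2\le\frac{C^2\lambda^2}9,\qquad \text{(b)}\ \ r^2+\frac rm\le\frac{C^2}9,\qquad \text{(c)}\ \ \tau\chi r\le\frac{C^2}9.$$

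*Then (2) holds with probability at least $1-\delta$. If $f$ is quadratic, so does (3).*

*Proof.* The definition of $\beta$ gives $\beta\ge 2C/((1-\epsilon)\sqrt\delta)$, and in particular $C<1$. By (b) and (c), $(1-\epsilon)a\le\sqrt2\,C/3$. Using (a), the right side of (5) is at most

$$\frac{2C\lambda}{(1-\epsilon)\sqrt\delta}\Big(\frac{\sqrt2}3+\frac13+\frac{\sqrt2}9\Big)\le\beta\lambda.$$

By (7),

$$\|\Delta_{t+1}\|_H\le\beta\|\Delta_t\|_H+2q\le\max\{2\beta\|\Delta_t\|_H,\ 4q\}.$$

This gives (2), since $2\beta\le\rho_1$ and $4q=\rho_2\|\Delta_t\|_H^2$. For quadratic $f$ we may take $L=0$. Then $q=0$, and the first inequality is (3). ∎

*Remark 3.* If $\delta\le1/2$, then $C^2\ge\gamma^2\ge1/(m(1-p))$. Conditions (a), (b) and (c) then follow, respectively, from

$$\lambda\ge6\sqrt p\,\zeta,\qquad l\ge10\,d\sqrt m,\qquad l\ge36\,p\chi d.$$

The last two can be met by taking more samples. The first says that the Newton decrement $\lambda$ is still above the noise level caused by packet loss.

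## Counterexamples

**Proposition 1.** *Fix any $\epsilon,\delta\in(0,1)$ and any one of (a), (b), (c). There are quadratic problems satisfying all the other hypotheses of Theorem 2 for which (2) and (3) fail with probability arbitrarily close to one.*

*Proof.* We have $\gamma,\beta\to0$ as $p\to0$ and $m\to\infty$, so $\gamma,\beta<1$ is easily arranged. In all three examples $L=0$, so $\rho_2=0$. Since $\beta\le\rho_1$, it suffices to show that $\|\Delta_{t+1}\|_H>\rho_1\|\Delta_t\|_H$. For $p\le1/2$, any given set equals $R_j$ with probability at most $(1-p)^m/(1-p^m)\le(1-p)^{m-1}$.

**Dropping (a).** Take $d=s=1$, a small $p>0$, and $f_i(w)=\frac12(w-b_i)^2$, where

$$b_1=\dots=b_{m-1}=1,\qquad b_m=-(m-1).$$

Then $w^*=0$ and $H_i=H=1$, however the samples are drawn. Take $l$ large enough for (1), (b) and (c).

All clients return the same direction $\tilde g$. Whatever $w_t$ is, it follows that

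$$w_{t+1}=\frac1{|R|}\sum_{i\in R}b_i,$$

where $R$ is the set of clients whose gradients arrived. Unless $R$ contains every client, the sum is a nonzero integer, so $|w_{t+1}|\ge1/m$. For every $|w_t|<1/(m\rho_1)$, including $w_t=w^*$, the bounds therefore fail with probability at least $1-(1-p)^{m-1}$. This tends to one as $m\to\infty$.

For instance, $\epsilon=\delta=\frac12$, $p=0.01$ and $m=10^4$ give $\beta\approx0.39$. Inequality (2) then holds at these points with probability below $10^{-43}$, against the claimed $\frac12$.

**Dropping (b).** Take $p=0$, so that (a) and (c) hold. Let $d=2$, $s=1$ and $f_i(w)=\frac12\|w\|_2^2$, with $Q=I$ and $B=0$ in Remark 1. Let $\Delta_t=(1,0)^T$ and $l=\lceil6\epsilon^{-2}\log(2m/\delta)\rceil$.

Then $H_i=\operatorname{diag}(1-x_i,\,1+x_i)$, where the $x_i$ are independent averages of $l$ random signs. Except with probability at most $m2^{1-l}=o(1)$, all $|x_i|<1$, and

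$$\|\Delta_{t+1}\|_H\ge\frac1m\sum_i\frac{x_i}{1-x_i}\ge\frac1m\sum_i\Big(x_i+\frac{x_i^2}2\Big).$$

The last average has mean $1/(2l)$ and variance at most $9/(4lm)$. By Chebyshev's inequality, it is at least $1/(4l)$ with probability at least $1-36l/m$. As $m\to\infty$, this probability tends to one. Meanwhile $1/(4l)$ has order $1/\log m$, whereas $\rho_1=O(m^{-1/2})$.

**Dropping (c).** Take $d=s=2$ and $B=0$, and let $Q$ have rows $(1,1)$ and $\eta(1,-1)$, with $\eta>0$. Let $f_i(w)=\frac12\|Qw\|_2^2$ for all $i$. Then $\zeta=0$, so (a) holds and $\tilde g=g$. Fix a small $p>0$, and then $m$ so large that $(1-p)^{m-1}$ is as small as desired. Let $\Delta_t=(1,-1)^T$, for which $\|\Delta_t\|_H=2\eta$.

Each row of $Q$ is sampled with probability $\frac12$. If client $i$ draws the second row $K_i$ times, with $0<K_i<l$, its direction is $c_i\Delta_t$ with $c_i=l/(2K_i)$. Let $c'$ and $c''$ be the averages of the $c_i$ over the sets $R_1$ and $R_2$ of the second transmission. Then

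$$\Delta_{t+1}=(1-c',\ c''-1)^T,\qquad \|\Delta_{t+1}\|_H\ge|c'-c''|.$$

As $l\to\infty$, the probability that $0<K_i<l$ for all $i$ tends to one, and the variables $\sqrt l\,(c_i-1)$ converge in law to independent standard normals. Given $R_1\ne R_2$, the variable $\sqrt l\,(c'-c'')$ therefore has a nondegenerate normal limit. Hence

$$\liminf_{l\to\infty}\Pr(c'\ne c'')\ge\Pr(R_1\neq R_2)\ge1-(1-p)^{m-1}.$$

Fix a large $l$ that also satisfies (1) and (b). Neither $\rho_1$ nor the law of $c'-c''$ depends on $\eta$. Thus $\Pr(|c'-c''|>2\eta\rho_1)\to\Pr(c'\ne c'')$ as $\eta\to0$. ∎

The second and third examples use the sketching model of Remark 1. The first has exact local Hessians, so it refutes the printed theorems under any reading of the sampling step.

## Conclusions

The convergence theorems of WLX do not hold as printed. Under independent sketches and packet losses, two short lemmas give a linear-quadratic bound for each iteration, with an additional term for disagreement among the local gradients. The printed bounds follow under three further conditions, none of which can be omitted. In the first counterexample the iterates are independent copies of a nonconstant random variable. Exact convergence for general heterogeneous data would therefore require a change to the algorithm.

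## References

Ahlswede, R.; and Winter, A. 2002. Strong Converse for Identification via Quantum Channels. *IEEE Transactions on Information Theory*, 48(3): 569–579.

Cochran, W. G. 1977. *Sampling Techniques*. Third edition. Wiley.

Dembo, R. S.; Eisenstat, S. C.; and Steihaug, T. 1982. Inexact Newton Methods. *SIAM Journal on Numerical Analysis*, 19(2): 400–408.

Dereziński, M.; Liao, Z.; Dobriban, E.; and Mahoney, M. W. 2021. Sparse Sketches with Small Inversion Bias. arXiv:2011.10695.

Dereziński, M.; and Mahoney, M. W. 2019. Distributed Estimation of the Inverse Hessian by Determinantal Averaging. arXiv:1905.11546.

Golden, S. 1965. Lower Bounds for the Helmholtz Function. *Physical Review*, 137: B1127–B1128.

Li, X.; Wang, S.; and Zhang, Z. 2019. Do Subsampled Newton Methods Work for High-Dimensional Data? arXiv:1902.04952.

Niu, C.; Liao, Z.; Ling, Z.; and Mahoney, M. W. 2025. Fundamental Bias in Inverting Random Sampling Matrices with Application to Sub-sampled Newton. arXiv:2502.13583.

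Thompson, C. J. 1965. Inequality with Applications in Statistical Mechanics. *Journal of Mathematical Physics*, 6: 1812–1813.

Wang, S.; Roosta-Khorasani, F.; Xu, P.; and Mahoney, M. W. 2018. GIANT: Globally Improved Approximate Newton Method for Distributed Optimization. *Advances in Neural Information Processing Systems*, 31. arXiv:1709.03528.

Weintraub, E.; Banner, R.; and Orda, A. 2025. Distributed Training under Packet Loss. arXiv:2507.07114.

Wen, M.; Liu, C.; and Xu, Y. 2024. Communication Efficient Distributed Newton Method over Unreliable Networks. *Proceedings of the AAAI Conference on Artificial Intelligence*, 38(14). doi:10.1609/aaai.v38i14.29513.

Yang, P.; Jiang, Y.; Wang, T.; Zhou, Y.; Shi, Y.; and Jones, C. N. 2022. Over-the-Air Federated Learning via Second-Order Optimization. arXiv:2203.15488.
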